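\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Aff}{\mathbb{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Cp}{\mathsf{C}}
\newcommand{\into}{\hookrightarrow}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\spn}{sp}

\begin{document}

\title{The Asymptotic Capacity of Private Information Retrieval from Generic MDS Codes with Disjoint Colluding Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Private Information Retrieval (PIR) from coded data, the servers may fall into disjoint groups that collude internally but not with each other. For every code dimension and all group sizes that permit a positive rate, we give a finite linear program for the capacity of a typical MDS code as the number of files grows. It bounds every scheme, linear or not, for every code in general position. The bound is approached for almost all codes over $\F_{p^s}$ as both $p$ and $s$ grow. For three groups, and for any number of groups of equal size, we solve the program in closed form and show that no linear storage code does better. Our schemes download traces. Already for five servers and many files, they can beat every scheme that is linear over the field of the code.
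\end{abstract}

\section{Introduction}

Private Information Retrieval (PIR) lets a user fetch one of $m$ files from $n$ servers while hiding which one \cite{CGKS}. For long files, a scheme is measured by its rate, the file size divided by the download. The best possible rate is the capacity. We study its limit as $m\to\infty$.

{\em Replication-based PIR:} When every server holds all the data, the capacity is known without collusion \cite{SJ1}, when any $t$ servers collude \cite{SJ2}, and for disjoint colluding sets \cite{JSJ}. Yao \emph{et al.} \cite{YLK} settled all collusion patterns by a fractional packing program.

{\em Coding-based PIR:} For an $[n,k]$ maximum distance separable (MDS) code and no collusion, the limit is $1-k/n$ \cite{TGR,BU}. Kumar \emph{et al.} \cite{KLRG} studied which other linear codes attain it. Against any $t$ colluding servers, star product schemes on Reed--Solomon codes reach $1-(k+t-1)/n$ \cite{FGHK}, and converses for restricted linear schemes appear in \cite{HFLH}.

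{\em Collusion:} Tajeddine \emph{et al.} \cite{source} introduced arbitrary collusion patterns for coded data. They singled out partitions, which model separate providers or sites, and found partitions for which collusion costs nothing. They left exact rates as an open problem. Further schemes were given in \cite{ZG}, and the capacity for two files was found for particular patterns in \cite{SJ3,STXZ}. We know of no published matching bounds for general partitions and many files. The difficulty is that a group acts as one server when it attacks privacy, while each member must answer from its own share alone.

{\em Contributions:} We solve the partition problem for typical codes. Theorem~\ref{thm:main} gives a linear program, depending only on $k$ and the group sizes, which bounds all schemes for MDS codes in general position. The bound is approached for almost all codes over fields of large characteristic and large degree. For three groups and for equal groups we obtain closed forms, which are optimal among all linear storage codes (Corollaries~\ref{cor:three} and~\ref{cor:equal}). Proposition~\ref{prop:linear} shows that schemes linear over the field of the code, which include all star product schemes, cannot reach capacity in general.

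The proofs borrow several tools. Trace responses come from the repair of Reed--Solomon codes \cite{GW}; subfields were used in PIR to lower complexity in \cite{LG}. Nearly invariant spaces of monomials come from interference alignment \cite{CJ}. We also use the theory of general quiver representations \cite{Kac,Sch,DW}, the flag argument behind discrete Brascamp--Lieb inequalities \cite{CDKSY}, and the method of the Grauert--M\"ulich theorem \cite{OSS}.

\section{Preliminary Definitions}

The files $x^1,\ldots,x^m\in\F_q^{L\times k}$ are independent and uniform, and a scheme may choose the number $L$ of stripes. Stacking them gives an $mL\times k$ matrix $X$. The storage code has generator matrix $G=[g_1,\ldots,g_n]$, and server $j$ stores $y_j=Xg_j$. The collusion pattern is $\T=\langle T_1,\ldots,T_r\rangle$, where the \emph{groups} $T_a$ partition $[n]$. We write $n_a=|T_a|$, $G_a$ for the columns in $T_a$, and $\langle G_a\rangle$ for their span.

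\begin{definition}
A \emph{$\T$-secure PIR scheme} consists of:
\begin{itemize}
\item[1.] For each $i\in[m]$, a random query $Q^i=(Q^i_1,\ldots,Q^i_n)$, independent of the files. For each $a$, the distribution of $Q^i_{T_a}$ does not depend on $i$.
\item[2.] Responses $A^i_j$, each a fixed function of $(Q^i_j,y_j)$ with values in a finite set $\mathcal{A}_j$.
\item[3.] A rule that recovers $x^i$ from $Q^i$ and $A^i=(A^i_1,\ldots,A^i_n)$.
\end{itemize}
The download is $D=\sum_j\log_q|\mathcal{A}_j|$, and the rate is $kL/D$. The \emph{asymptotic capacity} $\Cp(G)$ is the limit, as $m\to\infty$, of the supremum of the rates.
\end{definition}

We assume throughout that
\begin{equation}\label{eq:pos}
n-n_a\geq k\quad\text{for all }a.
\end{equation}
Otherwise $\Cp(G)=0$, as we note after Lemma~\ref{lem:profile}. Our rates count complete files. Some rates in \cite[Sec.~VI]{source} count decoded symbols, which need not add up to a file.

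\begin{example}\label{ex:five}
Let $\F_q=\F_3(z)$ have degree $4$, with trace $\Tr$ to $\F_3$. Take $L=1$, groups $\{1,2\},\{3,4\},\{5\}$, and
\[
G=\begin{bmatrix}1&0&1&1&1\\0&1&1&-1&z\end{bmatrix}.
\]
To obtain $x^i=(x(1),x(2))$, the user picks a uniform $u\in\F_q^m$. She sends $u$, $u+e_i$ and $u+z^2e_i$ to the three groups, where $e_i$ is a unit vector. Server $j$ returns $\Tr(z^\nu\langle Q^i_j,y_j\rangle)$, for $\nu=0,1,2$ if $j\leq4$, and for $\nu=0,1$ if $j=5$.

Put $w=u^\top X$. The first four servers reveal the traces of $z^\nu w$ and $z^\nu x^i$, coordinatewise, for $\nu\leq2$. This cancels $w$ from the last server's response, leaving
\[
\Tr\big(z^2x(1)+z^3x(2)\big),\qquad \Tr\big(z^3x(1)+z^4x(2)\big).
\]
The first of these completes $x(2)$, and then the second completes $x(1)$. The rate is $8/14=4/7$. We will see that this is the asymptotic capacity, whereas $\F_q$-linear schemes are limited to $8/15$.
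\end{example}

\section{A Linear Program for Partitions}

A \emph{representation} $V$ consists of a vector space $V_0$ (the centre), spaces $V_1,\ldots,V_r$ (the arms), and linear maps $V_a\to V_0$. A subrepresentation is a choice of subspaces respected by the maps. The maps $G_a$ make $G$ a representation with dimension vector
\[
\alpha=(k;n_1,\ldots,n_r).
\]
For $\beta=(\beta_0;\beta_1,\ldots,\beta_r)$, put
\[
|\beta|=\sum_{a\geq1}\beta_a,\qquad \kappa(\beta)=|\beta|-\beta_0,\qquad \mu(\beta)=|\beta|/\beta_0 .
\]
We apply such functions to representations through their dimension vectors. We call $\mu$ the \emph{slope}, allowing $\mu=\infty$. A representation is \emph{semistable} if no nonzero subrepresentation has larger slope.

If $G$ is MDS, then
\begin{equation}\label{eq:quot}
\kappa(V)>0\quad\text{for every nonzero quotient $V$ of $G$}.
\end{equation}
Indeed, some arm of $V$ is nonzero, and by \eqref{eq:pos} the other arms span $V_0$.

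Write $\beta\into\gamma$ if a general complex representation of dimension $\gamma$ has a subrepresentation of dimension $\beta$. Call $\gamma$ semistable if a general complex representation of that dimension is. Let $\ext(\beta,\gamma)$ be the least dimension of $\Ext^1(U,V)$ over complex $U,V$ of dimensions $\beta,\gamma$. It is subadditive in each argument. For all such $U,V$, the difference $\dim\Hom(U,V)-\dim\Ext^1(U,V)$ equals
\[
\langle\beta,\gamma\rangle=\sum_{a\geq0}\beta_a\gamma_a-|\beta|\gamma_0 .
\]
We use two known facts; see also \cite[Sec.~2]{DW}.

(F1) The following are equivalent: $\beta\into\beta+\gamma$; $\ext(\beta,\gamma)=0$; and $\langle\beta',\gamma\rangle\geq0$ for all $\beta'\into\beta$ \cite[Thms.~3.3, 5.4]{Sch}. In that case every representation of dimension $\beta+\gamma$, over any algebraically closed field, has a subrepresentation of dimension $\beta$. In a general complex one, both it and its quotient can be taken general. (The pairs of a representation and a subrepresentation form a vector bundle over a product of Grassmannians. This is irreducible, and proper over the space of representations.)

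(F2) A general complex representation is a direct sum of semistable ones, and $\ext$ vanishes between the dimension vectors of any two distinct summands \cite[Prop.~3]{Kac}, \cite[Thm.~6.1]{Sch}. Here the stability form of \cite{Sch} is $\langle\beta,\gamma\rangle-\langle\gamma,\beta\rangle=\beta_0|\gamma|-\gamma_0|\beta|$, which compares slopes.

\begin{definition}
An \emph{ascending decomposition} is an expression $\alpha=\beta^1+\cdots+\beta^c$ in semistable vectors with slopes $1<\mu_1\leq\cdots\leq\mu_c\leq\infty$, such that $\ext(\beta^l,\beta^{l'})=0$ for $l<l'$. Its \emph{load} is the vector
\[
\sum_l\frac{\beta^l}{\mu_l-1}=\sum_l\frac{\beta_0^l}{\kappa(\beta^l)}\,\beta^l .
\]
Let $\Gamma$ be the convex cone generated by all $\beta\into\alpha$, and let $\Gamma^+=\{v\in\Gamma:\kappa(v)\geq0\}$. Let $\Pol$ be the sum of $\Gamma^+$ and the convex hull of all loads.
\end{definition}

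Every load has $\kappa=k$. For $v\in\Pol$, one should think of $v_a$ as the download per stripe from $T_a$, and of $v_0$ as the interference from unwanted files. The next condition accounts for the individual servers.

\begin{definition}
Given $v$, put $d_j=v_a/n_a$ for $j\in T_a$. We call $v$ \emph{balanced} if $\sum_{j\in S}d_j\leq v_0$ for every $k$-set $S\subseteq[n]$. Define
\begin{equation}\label{eq:LP}
D^*=\min\{|v|: v\in\Pol\text{ is balanced}\}.
\end{equation}
\end{definition}

Collecting the summands in (F2) by slope gives an ascending decomposition, by \eqref{eq:quot}. We call its load $v^{\mathrm{can}}$. Adding a large multiple of $(n;n_1,\ldots,n_r)\in\Gamma^+$ makes it balanced. Thus \eqref{eq:LP} is a feasible finite linear program with a rational optimum. Its data can be computed by the recursion in (F1).

We say that $G$ is in \emph{general position} if it is MDS and each of its subrepresentations over $\overline{\F}_q$ has a dimension vector $\beta\into\alpha$. This is a Zariski open condition, defined over the integers.

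\begin{theorem}\label{thm:main}
Fix $k$ and $n_1,\ldots,n_r$ satisfying \eqref{eq:pos}.
\begin{itemize}
\item[1.] Over every finite field, every $G$ in general position has $\Cp(G)\leq k/D^*$.
\item[2.] Let $\epsilon>0$ and $q=p^s$, where the prime $p$ and the degree $s$ are both large enough in terms of $n$ and $\epsilon$. Then all but an $\epsilon$-fraction of the matrices $G\in\F_q^{k\times n}$ are in general position and admit, for every $m$, a $\T$-secure $\F_p$-linear scheme of rate at least $k/D^*-\epsilon$.
\end{itemize}
\end{theorem}

Section~\ref{sec:conv} proves the first part. Sections~\ref{sec:trace} and~\ref{sec:poly} prove the second.

\section{Bounding the Download}\label{sec:conv}

Fix a scheme, and measure entropy in $q$-ary units. Let $\theta$ be uniform on $[m]$, and put $A=A^\theta$ and $Z=(\theta,Q^\theta,x^1,\ldots,x^\theta)$. For a subspace $W\subseteq\F_q^k$, let $Y_W=(Xw)_{w\in W}$. Define the vector $v(W)$ by
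\[
v_0(W)=\tfrac1LH(A|Y_W,Z),\quad v_a(W)=\tfrac1LH(A_{T_a}|Y_W,Z).
\]
Finally, put $\eta=D/(mL)$.

\begin{lemma}\label{lem:profile}
The following hold.
\begin{itemize}
\item[(a)] $\kappa(v(W))\geq k-\dim W-\eta$.
\item[(b)] If $W\subseteq W'$, then $v(W)-v(W')$ is a nonnegative combination of dimension vectors of subrepresentations of the representation with centre $\F_q^k/W$ and arms $(\langle G_a\rangle+W)/W$.
\item[(c)] $v_0(0)\leq|v(0)|\leq D/L$. If $G$ is MDS, then $v(0)$ is balanced.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) We use the recursion of \cite{SJ1}, conditioned on $Y_W$. By privacy,
$h_a^i=H(A^{i'}_{T_a}|Y_W,Q^{i'},x^1,\ldots,x^i)$
does not depend on $i'$. Since $x^i$ can be decoded,
\begin{align*}
\sum_ah_a^{i-1}&\geq H(A^i|Y_W,Q^i,x^1,\ldots,x^{i-1})\\
&=L(k-\dim W)+H(A^i|Y_W,Q^i,x^1,\ldots,x^i).
\end{align*}
Average over $i\in[m]$, and use $\sum_a(h_a^0-h_a^m)\leq D$.

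(b) For $W\subseteq F\subseteq W'$, let $\phi(F)=I(A;Y_F|Y_W,Z)/L$. This function is increasing. It is supermodular, because $H(Y_F|Y_W,Z)$ is proportional to $\dim F/W$, while $H(Y_F|A,Y_W,Z)$ is submodular.

The centre coordinate of $v(W)-v(W')$ is $\phi(W')$. Put $F_a=(\langle G_a\rangle+W)\cap W'$. Given $(Y_{F_a},Z)$, the data of $T_a$ is independent of $Y_{W'}$. So the $a$th coordinate is $I(A_{T_a};Y_{F_a}|Y_W,Z)/L$, which lies between $0$ and $\phi(F_a)$.

Build a flag $W=E_0\subset\cdots\subset E_c=W'$ by choosing $E_l$ to maximize
\[
\pi_l=\frac{\phi(E_l)-\phi(E_{l-1})}{\dim E_l/E_{l-1}}.
\]
Then $\pi_1\geq\cdots\geq\pi_c\geq\pi_{c+1}:=0$. By supermodularity,
\begin{align*}
\phi(F)&=\sum_l\big[\phi(F\cap E_l)-\phi(F\cap E_{l-1})\big]\\
&\leq\sum_l\big[\phi((F\cap E_l)+E_{l-1})-\phi(E_{l-1})\big]\\
&\leq\sum_l(\pi_l-\pi_{l+1})\dim (F\cap E_l)/W,
\end{align*}
with equality for $F=W'$. Take the subrepresentations with centre $E_l/W$ and arms $(F_a\cap E_l)/W$, with weights $\pi_l-\pi_{l+1}$. Their combination has the required centre coordinate and at least the required arm coordinates. Any arm of a subrepresentation may be replaced by zero, so the arm coordinates can be lowered as needed.

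(c) The first claim is clear. Given $Z$, the contents of any $k$ servers are independent, so $\sum_{j\in S}H(A_j|Z)\leq Lv_0(0)$ for every $k$-set $S$. Average this over the permutations of servers within groups, and use $Lv_a(0)\leq\sum_{j\in T_a}H(A_j|Z)$.
\end{IEEEproof}

If \eqref{eq:pos} fails for $T_a$, let $W$ be the span of the columns outside $T_a$. Then $\kappa(v(W))=0$, so (a) gives $D\geq mL$ and $\Cp(G)=0$.

\begin{lemma}\label{lem:chain}
Let $0=U^0\subset\cdots\subset U^c=G$ be subrepresentations over $\overline{\F}_q$, and let $\beta^l$ be the dimension vector of $U^l/U^{l-1}$. Let $\sigma$ be a linear form and $0\leq\lambda_1\leq\cdots\leq\lambda_c$. Suppose that $\sigma\geq\lambda_l\kappa$ on all subrepresentations of $G/U^{l-1}$, for each $l$. Then
\[
\sigma(v(0))\geq\sum_l\lambda_l\beta_0^l-\lambda_c\eta .
\]
\end{lemma}

\begin{IEEEproof}
A scheme extends to a finite extension of $\F_q$ by applying the same query to each coordinate in a basis. This changes neither $v(0)$ nor $\eta$, so we may assume that the $U^l$ are defined over $\F_q$.

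Put $v^l=v(U^l_0)$, so that $v^c=0$. For $W=U_0^{l-1}$, the representation in Lemma~\ref{lem:profile}(b) embeds in $G/U^{l-1}$. Hence, with $\lambda_0=0$,
\[
\sigma(v^0)\geq\sum_l\lambda_l\kappa(v^{l-1}-v^l)=\sum_l(\lambda_l-\lambda_{l-1})\kappa(v^{l-1}).
\]
Now apply Lemma~\ref{lem:profile}(a).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, part 1]
Take schemes with $m\to\infty$ and rates at least $R>0$. Then $\eta\to0$. By Lemma~\ref{lem:profile}(c), the vectors $v(0)$ have a balanced limit point $v$ with $|v|\leq k/R$. It suffices to show that $v\in\Pol$.

Suppose not. Then some linear form $\sigma$ is nonnegative on $\Gamma^+$, and is smaller at $v$ than at every load. Write $\sigma_\lambda=\sigma-\lambda\kappa$. By Farkas' lemma, $\sigma_{\lambda_*}\geq0$ on $\Gamma$ for some $\lambda_*\geq0$. After a small perturbation, $\sigma_{\lambda_*}$ is positive on every nonzero $\beta\into\alpha$, and the coefficients of $\sigma$ are linearly independent over $\Q$. We will find a load at which $\sigma$ is at most $\sigma(v)$.

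\emph{Step 1: a filtration.} For $\lambda\geq\lambda_*$ we have:
\begin{itemize}
\item[$(*)$] If $\sigma_\lambda\leq0$ on all quotients of $V$, then $\kappa>0$ on all nonzero quotients of $V$.
\end{itemize}
Indeed, in a nonzero representation with $\kappa\leq0$, the map from the direct sum of the arms to the centre is either not onto or bijective. So it has a quotient of dimension $(1;0,\ldots,0)$ or $(1;0,\ldots,1,\ldots,0)$. These vectors occur as subrepresentations of $G$ and have $\kappa\leq0$, so $\sigma_\lambda$ is positive on them.

The subrepresentations of $G$ that minimize $\sigma_\lambda$ are closed under sums and intersections. By $(*)$, $\kappa$ is strictly increasing along inclusions among them. So the smallest one is the only minimizer just below $\lambda$, and the largest is the only minimizer just above $\lambda$. The minimizer is $0$ at $\lambda_*$, and by \eqref{eq:quot} it is $G$ for large $\lambda$.

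Increasing $\lambda$ therefore gives a chain $0=U^0\subset\cdots\subset U^c=G$, with jumps at $\lambda_1<\cdots<\lambda_c$. Let $V^l=U^l/U^{l-1}$ have dimension $\beta^l$. Then $\kappa(\beta^l)>0$, $\sigma_{\lambda_l}(\beta^l)=0$, and $\sigma_{\lambda_l}\geq0$ on subrepresentations of $G/U^{l-1}$. Lemma~\ref{lem:chain} gives
\[
\sigma(v)\geq\sum_l\lambda_l\beta_0^l=\sigma\Big(\sum_l\frac{\beta^l_0}{\kappa(\beta^l)}\beta^l\Big).
\]
It remains to show that the $\beta^l$, sorted by slope, form an ascending decomposition. They depend only on $\sigma$ and on the dimension vectors of subrepresentations. Since $G$ is in general position, we may now replace it by a general complex matrix.

\emph{Step 2: $\ext(\beta^l,\beta^{l'})=0$ for $l<l'$.} The image $V$ of a map $V^l\to V^{l'}$ has $\sigma_{\lambda_l}(V)\leq0\leq\sigma_{\lambda_{l'}}(V)$. So $\kappa(V)\leq0$, and $V=0$ by $(*)$. Hence
\[
\langle\beta^l,\beta^{l'}\rangle=-\dim\Ext^1(V^l,V^{l'})\leq0.
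\]
But (F1), applied to $U^i$, gives $\sum_{l\leq i<l'}\langle\beta^l,\beta^{l'}\rangle\geq0$ for every $i$. So all these terms vanish.

\emph{Step 3: $\beta^l$ is semistable.} Let $\gamma$ be the dimension of a summand, as in (F2), of a general representation of dimension $\beta^l$. By (F1), $V^l$ has subrepresentations of dimensions $\gamma$ and $\beta^l-\gamma$. Thus $\sigma_{\lambda_l}(\gamma)=0$. The integer vector $\kappa(\beta^l)\gamma-\kappa(\gamma)\beta^l$ is then killed by $\sigma$, so it is zero. All summands thus have the same slope, and their sum is semistable.

\emph{Step 4: sorting.} Suppose that $l<l'$ and $\mu(\beta^l)>\mu>\mu(\beta^{l'})$ for some real $\mu$. Consider the form $\beta\mapsto|\beta|-\mu\beta_0$. In a direct sum of semistable representations of dimensions $\beta^l$ and $\beta^{l'}$, its maximum over subrepresentations is attained only at dimension $\beta^l$. By (F1) and Step~2, the same holds in a general representation of dimension $\beta^l+\beta^{l'}$.

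By (F2), that maximum is attained at a direct summand. Its complement shows that $\beta^{l'}\into\beta^l+\beta^{l'}$, so $\ext(\beta^{l'},\beta^l)=0$. Sorting by slope, with ties kept in their original order, therefore gives an ascending decomposition. This contradicts the choice of $\sigma$.
\end{IEEEproof}

\section{A Trace Scheme for Colluding Groups}\label{sec:trace}

We now generalize Example~\ref{ex:five}. As in the repetition scheme of \cite{source}, all members of a group receive the same query. For a vector $b$ of length $n$, let $b_{T_a}$ be its restriction to $T_a$. For a set $M\subseteq\ker G$, put
\[
\spn(M)=\mathrm{span}\{G_ab_{T_a}:b\in M,\ a\in[r]\},
\]
and $\rho(M)=\dim\spn(M)$. Both are taken over the field of $G$.

\begin{lemma}\label{lem:trace}
Let $q=p^s$, let $P_1,\ldots,P_n$ be $\F_p$-subspaces of $\F_q$, and let $K=\ker G\cap\prod_jP_j$. Suppose that an integer $\ell>0$ satisfies
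\begin{equation}\label{eq:hall}
\dim_{\F_p}K/K'\geq\ell\,(k-\rho(K'))
\end{equation}
for all $\F_p$-subspaces $K'\subseteq K$. Then for every $m$ there is a $\T$-secure $\F_p$-linear scheme of rate $k\ell/\sum_j\dim P_j$.
\end{lemma}

\begin{IEEEproof}
The scheme has independent rounds, all sent at once. A round is specified by vectors $e^1,\ldots,e^r\in\F_q^L$. The user picks a uniform $u\in\F_q^{mL}$. She sends $T_a$ the vector $u$ with $e^a$ added to the block of file $i$. Each group sees a uniform vector, so the scheme is secure.

Server $j$ returns $\Tr(\pi\langle Q^i_j,y_j\rangle)$ for $\pi$ in a basis of $P_j$. For each $b\in K$, the user can then compute
\[
\sum_j\Tr\big(b_j\langle Q^i_j,y_j\rangle\big)=\Tr\Big\langle x^i,\sum_ae^a(G_ab_{T_a})^\top\Big\rangle,
\]
since $u^\top XGb=0$. She recovers $x^i$ if the matrices $\sum_ae^a(G_ab_{T_a})^\top$, over all rounds and all $b$, span $\F_q^{L\times k}$ over $\F_p$.

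We use the non-commutative rank theorem \cite{FR}, \cite[Thm.~1.5, Cor.~1.7]{IQS}. Let $\mathcal{B}$ be a space of linear maps $E\to E'$ over a finite field $\F$, such that $\dim E/E_1+\dim\mathcal{B}(E_1)\geq\dim E'$ for all subspaces $E_1$. Then $\mathcal{B}\otimes\F^{d\times d}$ contains a surjection for some $d$.

Let $\mathcal{B}_0$ consist of the maps $K\to\F_q^k$, $b\mapsto\sum_ac_aG_ab_{T_a}$, with $c_a\in\F_q$. Take $\mathcal{B}=\mathcal{B}_0\otimes\F_p^{\ell\times s}$, which maps $K^s$ to $(\F_q^k)^\ell$. If the components of $E_1\subseteq K^s$ span $K'$, then $\mathcal{B}(E_1)=\spn(K')^\ell$. So by \eqref{eq:hall},
\[
\dim K^s/E_1+\dim\mathcal{B}(E_1)\geq s\dim K/K'+s\ell\rho(K')\geq s\ell k.
\]
The resulting surjection specifies $sd$ rounds for $L=\ell d$. The download is $d\sum_j\dim P_j$.
\end{IEEEproof}

\section{Reaching the Bound Using Polynomial Codes}\label{sec:poly}

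In Example~\ref{ex:five}, the entries of $G$ and the elements of $P_j$ are polynomials of low degree in $z$. In general, we choose their degrees according to a solution of \eqref{eq:LP}. To verify \eqref{eq:hall}, we will show that the worst subspace depends only on the value of $G$, and not on its expression in $z$. We treat such subspaces first.

A \emph{covariant} is a rational map $\mathsf{M}$ that assigns to a complex $k\times n$ matrix $G$ a subspace of $\ker G$, such that
\begin{equation}\label{eq:cov}
\mathsf{M}(gGh^{-1})=h\,\mathsf{M}(G)
\end{equation}
for all $g\in GL_k$ and all block diagonal $h=(h_a)\in\prod_aGL_{n_a}$.

Write its Pl\"ucker vector $\omega(G)$ with coprime polynomial coordinates. This is unique up to a scalar. Every character of a general linear group is a power of the determinant, so there are integers $\chi_0,\ldots,\chi_r$ with
\begin{equation}\label{eq:weight}
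\omega(gGh^{-1})=\frac{\det(g)^{\chi_0}}{\prod_a\det(h_a)^{\chi_a}}\;h\cdot\omega(G).
\end{equation}
Here $h$ acts on the exterior power. The \emph{weight} of $\mathsf{M}$ is the form $\chi(v)=\sum_{a\geq1}\chi_av_a-\chi_0v_0$.

\begin{lemma}\label{lem:cov}
Let $\mathsf{M}$ be a covariant, and let $M=\mathsf{M}(G)$ for a general complex $G$. Then
\[
\chi(v)+k-\rho(M)\leq\kappa(v)\quad\text{for all }v\in\Pol.
\]
\end{lemma}

\begin{IEEEproof}
For a subrepresentation $U$ of $G$, write $M\cap U=M\cap\bigoplus_{a\geq1}U_a$. We first show, by a one-parameter subgroup argument, that
\begin{equation}\label{eq:HM}
\chi(U)\leq\dim(M\cap U).
\end{equation}
Let $g$ and $h$ act by a scalar $\tau$ on the spaces of $U$, and by $1$ on fixed complements. Then $gGh^{-1}$ is polynomial in $\tau$. The right side of \eqref{eq:weight} has order $\dim(M\cap U)-\chi(U)$ at $\tau=0$. This order must be nonnegative, which proves \eqref{eq:HM}.

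Next let $v$ be the load of an ascending decomposition. We show that $\chi(v)\leq\rho(M)$. By (F1) and induction, $G$ has a filtration $(U^l)$ whose factors $V^l$ are semistable of dimensions $\beta^l$. Put $\delta_l=1/(\mu_l-1)$ and $\delta_{c+1}=0$, a nonincreasing sequence. Let $M_l$ be the image of $M\cap U^l$ in $\bigoplus_{a\geq1}V^l_a$. By \eqref{eq:HM},
\[
\chi(v)=\sum_l(\delta_l-\delta_{l+1})\chi(U^l)\leq\sum_l\delta_l\dim M_l .
\]
The projections of $M_l$ to the arms generate a subrepresentation $V'$ of $V^l$. If $\mu_l$ is finite, then
\[
\dim M_l\leq\kappa(V')\leq(\mu_l-1)\dim V'_0 .
\]
So $\delta_l\dim M_l\leq\dim V'_0$ in all cases. The space $V'_0$ lies in the image of $\spn(M)\cap U^l_0$ in $V^l_0$. The dimensions of these images add up to $\rho(M)$, as required.

Since loads have $\kappa=k$, it remains to show that $\chi\leq\kappa$ on $\Gamma^+$. If $M=0$, then $\chi=0$ and this is clear. Otherwise $\omega$ is not constant, because no fixed nonzero vector lies in the kernel of a general matrix. It is homogeneous of degree $k\chi_0$, so $\chi_0\geq1$. Given $U$, obtain $U'$ by shrinking the centre to the span of the images of the arms, losing $\Delta$ dimensions. Then \eqref{eq:HM} gives
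\[
\chi(U)\leq\chi(U')-\Delta\leq\kappa(U')-\Delta=\kappa(U).
\]
So $\chi\leq\kappa$ on all of $\Gamma$.
\end{IEEEproof}

Now fix a rational optimum $v$ of \eqref{eq:LP}, and number the servers so that $d_1\geq\cdots\geq d_n$. Let $f\geq0$ be the least integer with
\[
d':=\frac{v_0-d_1-\cdots-d_f}{k-f}\geq d_{f+1}.
\]
Because $v$ is balanced, such an $f\leq k-1$ exists. If $f>0$, minimality gives $d_f>d'\geq d_{f+1}$, so $[f]$ is a union of groups. Put $d'_i=d_i$ for $i\leq f$, and $d'_i=d'$ for $f<i\leq k$. Then $\sum_id'_i=v_0$.

Let $\Aff$ be the affine space of $k\times n$ matrices whose first $f$ columns are the first $f$ unit vectors. Choose an integer $N>n^2+1$ that clears the denominators of all $d_j$ and $d'_i$. With independent indeterminates $\xi=(\xi_{ij\nu})$, define $G(z)\in\Aff$ by
\[
G(z)_{ij}=\sum_{\nu=0}^{N(d'_i-d_j)}\xi_{ij\nu}z^\nu\qquad(j>f).
\]
Let $\Bbbk$ be the algebraic closure of $\Q(\xi)$. Consider the bundle $\mathcal{L}=\bigoplus_j\mathcal{O}(Nd_j)$ on $\mathbb{P}^1_\Bbbk$, whose sections are the polynomial vectors with $\deg b_j\leq Nd_j$. Each subspace $M\subseteq\Bbbk(z)^n$ is the generic fibre of a unique subbundle $\mathcal{M}$. We write $\deg M$ for its degree.

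\begin{proposition}\label{prop:curve}
Every $\Bbbk(z)$-subspace $M\subseteq\ker G(z)$ satisfies
\[
\deg M+N(k-\rho(M))\leq N\kappa(v)+n^2 .
\]
\end{proposition}

\begin{IEEEproof}
On subspaces of $\ker G(z)$, consider
\[
\Phi(M)=\deg M-N\rho(M)+(\dim M)^2.
\]
It is integer valued and bounded above, and each of its three terms is supermodular. So it has a unique largest maximizer $M$. It suffices to prove the inequality for this $M$ without the term $n^2$.

\emph{Step 1: $M$ is stable under derivations that kill $G(z)$.} Let
\[
\partial=z\,\frac{\partial}{\partial\xi_{ij\nu}}-\frac{\partial}{\partial\xi_{i,j,\nu+1}},
\]
so that $\partial G(z)=0$ and $\partial z=0$. The map $b\mapsto\partial b+M$ is $\Bbbk(z)$-linear on $M$. Let $M^-$ be its kernel and $\Delta$ its rank, and put $M^+=M+\partial M\subseteq\ker G(z)$.

The derivation $\partial$ preserves $\Bbbk[z]$, and $z^{-1}\partial$ preserves $\Bbbk[z^{-1}]$. We therefore get an injection of sheaves $\mathcal{M}/\mathcal{M}^-\to(\mathcal{M}^+/\mathcal{M})(1)$, both of rank $\Delta$. Thus
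\[
\deg M^++\deg M^-\geq2\deg M-\Delta .
\]
Define $W^\pm$ from $W=\spn(M)$ in the same way. Since $\partial$ commutes with each $G_a(z)$, we have $\spn(M^\pm)\subseteq W^\pm$. Hence $\rho(M^+)+\rho(M^-)\leq2\rho(M)$. Altogether,
\[
\Phi(M^+)+\Phi(M^-)\geq2\Phi(M)-\Delta+2\Delta^2 .
\]
Maximality forces $\Delta=0$.

\emph{Step 2: $M$ comes from a covariant.} Consider the reduced echelon basis of $M$. By uniqueness of $M$ it is Galois invariant, so its entries lie in $\Q(\xi,z)$. By Step~1, each $\partial$ maps a basis vector to a vector of $M$ with zero pivot entries, hence to zero.

Use as coordinates $z$, the free entries of $G(z)$, and the $\xi_{ij\nu}$ with $\nu\geq1$. The derivations $\partial$ span the partial derivatives in the last set of coordinates. As the characteristic is zero, the entries of the basis are rational functions of $G(z)$ and $z$.

The substitution $z\mapsto z+1$, combined with the linear change of $\xi$ that restores $G(z)$, preserves $\Phi$. So it fixes $M$. A periodic rational function is constant, and therefore $M=\mathsf{M}(G(z))$ for a rational map $\mathsf{M}$ on $\Aff$.

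The pairs $(g,h)$ that preserve $\Aff$ are those with
\[
g=\begin{bmatrix}h_{[f]}&*\\0&*\end{bmatrix},
\]
where $h_{[f]}$ is the block of $h$ on $[f]$. For such a pair over $\Q$, the matrix $gG(z)h^{-1}$ obeys the same degree bounds as $G(z)$. It thus arises from $G(z)$ by an invertible linear change of $\xi$. Uniqueness of $M$ gives \eqref{eq:cov} for these pairs, and by density for all complex pairs that preserve $\Aff$. Setting $\mathsf{M}(gG)=\mathsf{M}(G)$ for $g\in GL_k$ now extends $\mathsf{M}$ consistently to a covariant.

\emph{Step 3: $\deg M=N\chi(v)$.} The zero set $B$ of $\omega$ is $GL_k$-invariant and has codimension at least two. The map $GL_k\times\Aff\to\mathbb{C}^{k\times n}$ has open image and fibres of constant dimension. So $B\cap\Aff$ has codimension at least two in $\Aff$.

Put $g=\diag(z^{-Nd'_i})$ and $h=\diag(z^{-Nd_j})$, and let $G(\infty)\in\Aff$ be the value of $gG(z)h^{-1}$ at infinity. For each $z\in\mathbb{P}^1$, the map $\xi\mapsto G(z)$ is affine and onto $\Aff$. The pairs $(\xi,z)$ with $G(z)\in B$ therefore have codimension at least two, and there is none with $\xi$ generic.

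So $\omega(G(z))$ is a rational section of $\det\mathcal{M}$ with no finite zeros or poles. By \eqref{eq:weight}, its order at infinity is exactly $N\chi(v)$. Thus $\deg M=N\chi(v)$, and Lemma~\ref{lem:cov} completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $K'$ be a $\Bbbk$-space of polynomial vectors $b\in\ker G(z)$ with $\deg b_j<Nd_j$, and let $M$ be its span over $\Bbbk(z)$. The bundle $\mathcal{M}(-1)$ is generically generated by its sections, so it splits into line bundles of nonnegative degree. Hence $\dim K'\leq h^0(\mathcal{M}(-1))=\deg M$. Proposition~\ref{prop:curve} gives
\begin{equation}\label{eq:sections}
\dim K'+N(k-\rho(K'))\leq N\kappa(v)+n^2 .
\end{equation}
The values of $\xi$ for which some $K'$ over an algebraic closure violates \eqref{eq:sections} form a constructible set in affine space over $\mathbb{Z}$. This set misses the generic point, so it lies in a hypersurface. Therefore \eqref{eq:sections} also holds over $\F_p(\xi)$ for all large $p$.

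Next we make the coefficient spaces finite. Let $\Lambda_t$ be the number of monomials in $\xi$ of degree at most $t$, so that $\Lambda_{t+1}/\Lambda_t\to1$. Let $P_j\subseteq\F_p[\xi,z]$ consist of the polynomials of degree at most $t$ in $\xi$ and less than $Nd_j$ in $z$. Let $K=\ker G(z)\cap\prod_jP_j$.

For $b\in\prod_jP_j$, the $i$th entry of $G(z)b$ has degree at most $t+1$ in $\xi$ and less than $Nd'_i$ in $z$. For large $t$, independently of $p$,
\[
\dim_{\F_p}K\geq N(\Lambda_t|v|-\Lambda_{t+1}v_0)\geq\Lambda_t(N\kappa(v)-1).
\]
Suppose that an $\F_p$-subspace $K'\subseteq K$ spans a space of dimension $\delta$ over $\F_p(\xi)$. That span projects injectively to some $\delta$ of the coefficients in $z$, so $\dim_{\F_p}K'\leq\Lambda_t\delta$. Applying \eqref{eq:sections} to the span, we get
\[
\dim_{\F_p}K/K'\geq\Lambda_t\big(N(k-\rho(K'))-n^2-1\big).
\]
So \eqref{eq:hall} holds with $\ell=\Lambda_t(N-n^2-1)$, the case $\rho(K')=k$ being trivial. Also $\sum_j\dim P_j=\Lambda_tND^*$.

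Finally, substitute independent uniform elements of $\F_{p^s}$ for $\xi$ and $z$. Fix a degree bound $t'$. There are at most $p^{c}$ polynomials over $\F_p$ within this bound, where $c$ does not depend on $p$ or $s$. By the Schwartz--Zippel lemma, no nonzero one vanishes, except with probability at most $t'p^{c-s}$. Take $t'$ large enough to cover the elements of $P_j$, the entries of $G(z)b$, and the minors that determine $\rho$. Then the substitution preserves the dimensions of the $P_j$, maps $K$ bijectively onto the new kernel, and preserves every $\rho(K')$. Lemma~\ref{lem:trace} gives the rate
\[
\Big(1-\frac{n^2+1}{N}\Big)\frac{k}{D^*},
\]
which exceeds $k/D^*-\epsilon$ if $N$ was chosen large.

The substituted matrix is uniform on $\Aff(\F_q)$, because of the constant terms $\xi_{ij0}$. Multiplying it by a uniform $g\in GL_k(\F_q)$ only changes coordinates on the files. The product is uniform among matrices whose first $f$ columns are independent. For large $p$, the matrices that lack this property or are not in general position lie in a hypersurface of bounded degree. They form an $O(1/q)$ fraction, which proves the theorem.
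\end{IEEEproof}

\section{Special Partitions}

We begin with an example in which the balance condition affects the answer.

\begin{example}
Let $k=5$, with group sizes $3,3,1,1,1$. A general $G$ is the direct sum of the line $W=\langle G_1\rangle\cap\langle G_2\rangle$, of dimension $(1;1,1,0,0,0)$, and a hyperplane through the last three columns, of dimension $(4;2,2,1,1,1)$. In the latter, subspaces of dimensions $1,2,3$ meet the arms in total dimension at most $1,3,5$, so it is semistable. Thus
\[
v^{\mathrm{can}}=\tfrac13(19;11,11,4,4,4),
\]
which is not balanced. Adding $\frac1{12}(2;1,1,0,0,0)\in\Gamma^+$ gives a balanced vector with $|v|=23/2$.

Conversely, take any MDS code and a limit point $v$ of the vectors $v(0)$. Put $w=v_3+v_4+v_5$. The first two groups hold independent data given $Y_W$, so Lemma~\ref{lem:profile}(a) gives $w\geq4$. The same lemma gives $|v|\geq v_0+5$ and $v_0\geq w+(|v|-w)/3$. Hence $|v|\geq23/2$. So $k/D^*=10/23$, which is less than $k/|v^{\mathrm{can}}|=15/34$.
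\end{example}

When $v^{\mathrm{can}}$ is balanced, the converse needs no assumption of general position.

\begin{theorem}\label{thm:all}
Suppose that \eqref{eq:pos} holds and $v^{\mathrm{can}}$ is balanced. Then $D^*=|v^{\mathrm{can}}|$, and every linear storage code, MDS or not, has asymptotic capacity at most $k/D^*$. This includes array codes, in which a stripe has $Nk$ symbols and each server stores $N$ linear combinations of them.
\end{theorem}

\begin{IEEEproof}
An array code is a representation $G$ of dimension $N\alpha$. Apart from balance, Lemmas~\ref{lem:profile} and~\ref{lem:chain} only use that $A_{T_a}$ is a function of the queries and data of $T_a$. So they apply to it.

Take the Harder--Narasimhan filtration of $G$ over $\overline{\F}_q$. Its factors are semistable, with decreasing slopes $\mu_l$ and centres of dimension $k_l$. Apply Lemma~\ref{lem:chain} with $\sigma(v)=v_0$ and $\lambda_l=1/(\mu_l-1)$. If some $\mu_l\leq1$, then $\lambda_l$ can be arbitrarily large and the capacity is zero. Otherwise $D/L\geq Nk+I-o(1)$, where
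\[
I=\sum_l\frac{k_l}{\mu_l-1}=\int_1^\infty\frac{2}{(\mu-1)^3}\sum_lk_l(\mu-\mu_l)^+\,d\mu .
\]
The sum in the integrand is the maximum of $\mu\dim V_0-|V|$ over quotients $V$ of $G$. By (F1), these include $N$ times the dimension vector of every quotient of a general representation of dimension $\alpha$. Hence $I\geq Nv_0^{\mathrm{can}}$, and the capacity is at most $k/|v^{\mathrm{can}}|$. By Theorem~\ref{thm:main}, part~2, this forces $D^*\geq|v^{\mathrm{can}}|$. The reverse inequality holds because $v^{\mathrm{can}}$ is feasible in \eqref{eq:LP}.
\end{IEEEproof}

\begin{corollary}\label{cor:three}
Let $r=3$, assume \eqref{eq:pos}, and put $\bar n=\sum_a\min\{n_a,k\}$. The supremum of the asymptotic capacity over all finite fields and all linear storage codes is
\[
\frac{k}{\max\{6k-2\bar n,\;3k-\bar n/2\}},
\]
and MDS codes approach it.
\end{corollary}

\begin{IEEEproof}
Put $t_a=\min\{n_a,k\}$. We use the classical decomposition of three general subspaces, ignoring summands with zero centre.

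If $c=\bar n-2k\geq0$, there are $c$ summands $(1;1,1,1)$, and the others are lines lying in exactly two subspaces. So $v^{\mathrm{can}}=(k;t_1,t_2,t_3)-\frac c2(1;1,1,1)$. Every $d_j$ is at most $1-c/(2k)=v_0^{\mathrm{can}}/k$, so this is balanced.

If $c=2k-\bar n>0$, then $t_a=n_a$. There are $c$ summands $(2;1,1,1)$, and the others are again lines in two subspaces. So $v^{\mathrm{can}}=\alpha+c(2;1,1,1)$, and $d_j=1+c/n_a$ for $j\in T_a$. By \eqref{eq:pos}, the $k$ largest $d_j$ can be taken from two groups. Their sum is thus at most $k+2c=v_0^{\mathrm{can}}$.

In both cases Theorems~\ref{thm:main} and~\ref{thm:all} apply.
\end{IEEEproof}

In particular, Example~\ref{ex:five} is optimal. We now turn to $r\geq4$ groups of equal size. Let $\zeta_0=0$ and $\zeta_{\nu+1}=r/(r-\zeta_\nu)$. This sequence increases to $\zeta=(r-\sqrt{r^2-4r})/2$. Put
\[
\Sigma_r=\{\zeta_\nu\}_{\nu\geq0}\cup[\zeta,r-\zeta]\cup\{r-\zeta_\nu\}_{\nu\geq0}.
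\]

\begin{corollary}\label{cor:equal}
Let there be $r\geq4$ groups of size $t$, assume \eqref{eq:pos}, and put $\mu=r\min\{t,k\}/k$. Let $\Cp^*$ be the supremum of the asymptotic capacity over all finite fields and all linear storage codes. If $\mu\in\Sigma_r$, then $\Cp^*=1-1/\mu$. Otherwise,
\[
\frac1{\Cp^*}=1+\frac{\mu'+\mu''-\mu-1}{(\mu'-1)(\mu''-1)},
\]
where $\mu''<\mu<\mu'$ are the neighbours of $\mu$ in $\Sigma_r$. In both cases MDS codes approach $\Cp^*$.
\end{corollary}

\begin{IEEEproof}
If $t\geq k$, then $v^{\mathrm{can}}=\frac k{r-1}(1;1,\ldots,1)$ is balanced and the claim follows. Let $t<k$, so that all slopes in (F2) are finite.

These slopes lie in $\Sigma_r$. Indeed, a stable factor of slope $\mu'$ carries an inner product in which the orthogonal projections onto its arms sum to $\mu'I$ \cite{King}. The scalars that are sums of $r$ orthogonal projections are exactly those in $\Sigma_r$ \cite{KRS}.

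Collect the summands by slope. The resulting vectors are determined by $\alpha$, so they are symmetric in the groups. Take two of them, $\beta'$ and $\beta''$, with slopes $\mu'>\mu''$. Semistability rules out nonzero maps from the first part to the second, and $\ext(\beta',\beta'')=0$. Hence
\[
0=\langle\beta',\beta''\rangle=\beta'_0\beta''_0(1-\mu'+\mu'\mu''/r),
\]
that is, $\mu'=r/(r-\mu'')$. So at most two slopes occur. If there are two, then $\mu'>\mu''$ forces $\mu''\notin[\zeta,r-\zeta]$, and they are consecutive points of $\Sigma_r$.

Weighted by the dimensions of the centres, the slopes have mean $\mu$, and the values $1/(\mu_l-1)$ have mean $v_0^{\mathrm{can}}/k$. This gives the stated value for $|v^{\mathrm{can}}|/k$. By convexity, $v^{\mathrm{can}}_0\geq k^2/(n-k)$. Every $d_j$ equals $(v_0^{\mathrm{can}}+k)/n$, so this inequality says that $v^{\mathrm{can}}$ is balanced. Theorems~\ref{thm:main} and~\ref{thm:all} finish the proof.
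\end{IEEEproof}

Thus $1/\Cp^*$ has infinitely many linear pieces as a function of $\mu$. Similar behaviour is known for the degrees of freedom of MIMO interference channels \cite{WGJ}. Finally, we show that $\F_q$-linear schemes do not suffice.

\begin{proposition}\label{prop:linear}
Take any $[5,2]$ MDS code over $\F_q$, with group sizes $2,2,1$. Schemes whose responses are $\F_q$-linear in the stored data have rate at most $8/15+o(1)$ as $m\to\infty$.
\end{proposition}

\begin{IEEEproof}
Let $W$ be spanned by the column $g_5$ of the single server. We claim that
\begin{equation}\label{eq:kron}
4v_0(0)\geq\kappa(v(0))+5\kappa(v(W)).
\end{equation}
Lemma~\ref{lem:profile} then gives $v_0(0)\geq7/4-o(1)$ and $D/L\geq15/4-o(1)$, as required.

Fix the value of $Z$. The responses span a space $B\subseteq E\otimes\F_q^2$ of linear forms in the unknown files, and entropies are dimensions. Server $j$ contributes a subspace of $B_j=B\cap(E\otimes g_j)$. Enlarging it to $B_j$ can only increase the right side of \eqref{eq:kron}.

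Over $\overline{\F}_q$, split the two coordinate maps $B\to E$ into Kronecker blocks. All terms are additive over the blocks. On a block with at most one nonzero $B_j$, both $\kappa$ terms are at most zero. Every other block has $\dim E=c\geq1$ and $\dim B=c+1$. Each $B_j$ is then a line spanned by some $u_j\otimes g_j$, and the $u_j$ are pairwise independent if $c\geq2$. The two $\kappa$ terms are $4-c$ and $2\min\{2,c\}-c$, so \eqref{eq:kron} reduces to $c\geq\min\{2,c\}$.
\end{IEEEproof}

\section{Conclusion}

For disjoint colluding groups, the program \eqref{eq:LP} gives the many-file capacity of almost all MDS codes, in the limit of large characteristic and large extension degree. For three groups and for equal groups, it also gives the best capacity of any linear storage code.

Several questions remain. Our general construction does not cover prime fields or small characteristic, and it uses large fields and long files. When $v^{\mathrm{can}}$ is not balanced, we do not know whether an MDS code in special position can beat \eqref{eq:LP}. We have also not determined the capacity for a fixed number of files, or for overlapping colluding sets.

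\end{document}
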